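\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\sR}{\mathscr R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\ve}{\varepsilon}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{\bf Transversality conditions for time optimal control of systems that are singular at the target}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}\footnotesize
{\bf Abstract.} We study time optimal control of ordinary differential equations that are continuously differentiable in the state only away from the target. Lou, Wen and Xu obtained the maximum principle for one optimal relaxed control, and stated a transversality condition under two extra hypotheses on the Jacobian. We show that these hypotheses do not suffice, and we replace them by one angular inequality. For systems of linear growth that can reach the target, it yields an optimal relaxed control whose adjoint state becomes normal to the target in direction, even if its length tends to zero. If a weakened form of their first hypothesis also holds, the same is true for every optimal control, classical or relaxed, whose trajectory has a terminal limit. No growth or convexity assumption is then needed. For a half-space target, the inequality is necessary and sufficient for transversality throughout a convex class of Jacobians, taken up to bounded errors and, in dimension at least three, invariant under orthogonal maps fixing the normal. Applications to optimal quenching time are given.
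\end{quote}

\section{Introduction.}

We are concerned with the controlled equation
\begin{equation}\label{sys}
y'(t)=f(t,y(t),u(t)),\quad t>0,\qquad y(0)=y_0,
\end{equation}
in $\R^n$, with measurable controls $u:[0,\infty)\to U$ and a closed target $Q$. The function $f$ is given only for $y\notin Q$, and both $f$ and $f_y$ may be unbounded near $Q$. As in \cite{LWX}, $f_y$ is the transposed Jacobian, $(f_y)_{ij}=\partial f^j/\partial y_i$.

A \emph{trajectory} is a locally absolutely continuous solution of \eqref{sys} that stays outside $Q$. A triple $(T,y,u)$ is \emph{admissible} if $y$ is the trajectory of $u$ on $[0,T)$ and $\liminf_{t\to T^-}d(y(t),Q)=0$.

\medskip
\textbf{Problem (T).} Minimize $T$ over all admissible triples.

\medskip
The relaxed version, \textbf{Problem ($\sR$)}, is obtained by replacing $U$ with the space $\mathcal M^1_+(U)$ of probability measures on $U$ and putting $f(t,y,\sigma)=\int_Uf(t,y,v)\,\sigma(dv)$. For either problem, a \emph{multiplier} of an optimal triple $(T,\bar y,\bar u)$ is a nontrivial solution of
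\begin{equation}\label{adj}
\psi'(t)=-f_y(t,\bar y(t),\bar u(t))\psi(t),\qquad t\in[0,T),
\end{equation}
such that
\begin{equation}\label{max}
\ip{\psi(t),f(t,\bar y(t),\bar u(t))}=\max_{v\in U}\ip{\psi(t),f(t,\bar y(t),v)}\qquad\text{for a.e. }t\in[0,T).
\end{equation}

Problems of this kind come from the control of blowup and quenching times. Lin and Wang \cite{LinWang} treated a blowup problem with a power nonlinearity. Lin \cite{Lin} considered three planar quenching systems and found multipliers for two of them. Lou and Wang studied blowup for systems with a radial leading term in \cite{LW1}, and autonomous blowup and quenching problems in \cite{LW2}. Both papers contain terminal conditions on $\psi$.

The closest earlier result is Theorem 2.6 of Lou, Wen and Xu \cite{LWX}, which concerns general time-dependent systems with a convex target. Its first assertion is that at least one optimal relaxed triple has a multiplier. Its second assertion assumes linear growth of $f$ and two more hypotheses near $Q$. Hypothesis (CE1) says that $f_y+f_y^\top\ge0$. Hypothesis (CE2) is a bound
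\[
|f_y\xi|\le C\ip{f_y\xi,\xi}+C
\]
for the unit vectors $\xi$ outside finitely many small exceptional sets; it holds in particular if this bound is valid for all unit vectors. The conclusion stated there is that $\bar y$ and $\psi$ have limits at $T$ and
\begin{equation}\label{oldtc}
\ip{\psi(T),x-\bar y(T)}\ge0\qquad\forall\,x\in Q.
\end{equation}
Whether every optimal triple has a multiplier is left open in \cite[Remark 2.5]{LWX}. Note also that \eqref{oldtc} carries no information when $\psi(T)=0$, which is the usual situation in quenching problems.

The purpose of this paper is to find out which singularities of $f_y$ are compatible with transversality. We obtain the following results.
\begin{itemize}
\item The \emph{direction} of $-\psi(t)$ approaches the outer normals of $Q$ under an angular inequality (A1). With linear growth this holds for one optimal relaxed triple, provided the target can be reached. With a condition (A2) that is weaker than (CE1), it holds for every optimal triple whose trajectory has a terminal limit, and no growth condition is needed (Theorem \ref{main}). Under (CE1) alone, every such triple has a multiplier (Corollary \ref{ce1}).
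\item Let $Q$ be a half-space, and let $f_y$ stay within bounded distance of a convex set $\cA$ of matrices. If $n\ge3$, let $\cA$ be invariant under orthogonal maps fixing the normal. We determine exactly the sets $\cA$ that guarantee transversality (Theorem \ref{iff}). They are those that guarantee (A1).
\item The hypotheses of \cite[Theorem 2.6]{LWX} do not imply \eqref{oldtc} (Corollary \ref{false}). So its second assertion has to be corrected, and (A1) cannot be a consequence of (CE1)--(CE2).
\end{itemize}

The following assumptions are in force throughout.

\medskip
(S1) $U$ is a nonempty compact metric space.

(S2) $Q\subset\R^n$ is nonempty and closed, and $y_0\notin Q$.

(S3) On $[0,\infty)\times(\R^n\setminus Q)\times U$, the functions $f$ and $f_y$ exist, are measurable in $t$ and continuous in $(y,u)$, and are bounded on compact sets.

\medskip\noindent
The next assumption is used only where it is mentioned.

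\medskip
(S3$'$) There is $L>0$ such that $|f(t,y,u)|\le L(1+|y|)$.

\medskip\noindent
Unlike \cite{LWX}, we do not require $Q$ to be convex. We do require continuity of $f_y$, which is not listed there but enters the passage to the limit in the adjoint equation. Since (S1)--(S3) are inherited by the relaxed system, Problem ($\sR$) is a special case of Problem (T).

Section 2 contains an approximate maximum principle and an estimate for the adjoint equation. Section 3 proves the main theorem, and Section 4 examines its sharpness. Section 5 treats quenching systems, including the one left open in \cite{Lin}.

\section{Approximate Problems and Their Adjoint States.}

\subsection{Relaxed controls and variations.}

Let $\sR_S(U)$ be the set of measurable maps $[0,S]\to\mathcal M^1_+(U)$, with the weak star topology of $L^1(0,S;C(U))^*$. It is convex, compact and metrizable, and the classical controls are dense in it \cite[Section IV.2]{Warga}. We write $y^u$ for the trajectory of $u$. If $y^u$ and $y^v$ exist on $[0,S]$, we put
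\[
\Delta(u,v)=\operatorname{meas}\{t\in[0,S]:u(t)\ne v(t)\}+\|y^u-y^v\|_{C([0,S])}.
\]
The first lemma is standard; see \cite{LiYong} for variations of this kind.

\begin{Lemma}\label{spike}
Let $y=y^u$ exist on $[0,S]$. For $\sigma\in\sR_S(U)$, let $z^\sigma$ solve
\[
z'=f_y(t,y,u)^\top z+f(t,y,\sigma)-f(t,y,u),\qquad z(0)=0 .
\]
Then $Z=\{z^\sigma:\sigma\in\sR_S(U)\}$ is convex and compact in $C([0,S];\R^n)$, and the functions $z^v$ with $v$ classical are dense in $Z$. For each classical $v$ and small $\lambda>0$, there is a control $u^\lambda$, differing from $u$ on a set of measure at most $\lambda S$, whose trajectory is $y+\lambda z^v+o(\lambda)$ uniformly on $[0,S]$.
\end{Lemma}

\begin{proof}
The map $\sigma\mapsto z^\sigma$ is affine and continuous, which gives the first assertion. Put $h=f(\cdot,y,v)-f(\cdot,y,u)$. Divide $[0,S]$ into equal intervals, and let $E$ consist of the initial fraction $\lambda$ of each. If the division is fine enough, then $|\int_0^t(\mathbf 1_E-\lambda)h\,ds|\le\lambda^2$ for all $t\le S$. Let $u^\lambda=v$ on $E$ and $u^\lambda=u$ elsewhere. By Gronwall's inequality in a compact tube around $y$, the trajectory $y^\lambda$ of $u^\lambda$ exists on $[0,S]$ and $y^\lambda-y=O(\lambda)$. By (S3),
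\[
(y^\lambda-y)'=\big(f_y(t,y,u)^\top+M_\lambda(t)\big)(y^\lambda-y)+\mathbf 1_Eh,\qquad\|M_\lambda\|_{L^1}\to0.
\]
Gronwall's inequality for $y^\lambda-y-\lambda z^v$ gives the expansion.
\end{proof}

\begin{Lemma}\label{approx}
Let $y=y^u$ exist on $[0,S]$, let $\ve\ge0$, and suppose that
\begin{equation}\label{quasi}
d(y^v(S),Q)\ge d(y(S),Q)-\ve\Delta(u,v)
\end{equation}
whenever $\Delta(u,v)$ is small. Let $p\in Q$ be a nearest point to $y(S)$, and put $\nu=(y(S)-p)/|y(S)-p|$. Then there is $\zeta\in L^1(0,S;\R^n)$ with $\|\zeta\|_{L^1}\le\ve$ such that the solution of
\begin{equation}\label{forced}
-\xi'=f_y(t,y,u)\xi+\zeta
\end{equation}
with $\xi(S)=\nu$ satisfies, for every control $v$,
\begin{equation}\label{amax}
\int_0^S\ip{\xi,f(t,y,v)-f(t,y,u)}dt\ge-\ve(S+1).
\end{equation}
\end{Lemma}

\begin{proof}
We have $d(x,Q)\le|x-p|$, with equality at $x=y(S)$. Apply \eqref{quasi} to $u^\lambda$, divide by $\lambda$ and let $\lambda\to0$. This gives
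\[
\ip{\nu,z(S)}+\ve\|z\|_{C([0,S])}\ge-\ve S
\]
for $z=z^v$, hence for all $z\in Z$. The left side is the supremum of
\[
\Phi(z,\zeta)=\ip{\nu,z(S)}+\int_0^S\ip{\zeta,z}dt
\]
over $\|\zeta\|_{L^1}\le\ve$. The function $\Phi$ is affine and continuous in each variable, both sets are convex, and $Z$ is compact. So the minimax theorem \cite{Sion} gives $\sup_\zeta\min_z\Phi=\min_z\sup_\zeta\Phi\ge-\ve S$. Choose $\zeta$ with $\min_z\Phi(z,\zeta)\ge-\ve(S+1)$; if $\ve=0$, take $\zeta=0$. Integrating $\ip{\xi,z^v}'$ shows that $\Phi(z^v,\zeta)$ is the left side of \eqref{amax}.
\end{proof}

\subsection{The angular condition.}

Fix $T>0$ and $q\in\partial Q$. Let $\cN(q)\subset S^{n-1}$ be the set of all limits of vectors $(x_k-p_k)/|x_k-p_k|$, where $x_k\notin Q$, $x_k\to q$, and $p_k\in Q$ is nearest to $x_k$. These are the unit limiting normals. For convex $Q$ they are the usual unit outer normals.

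Let $K$ be a closed set with $\cN(q)\subset K\subset S^{n-1}$. The main choice is $K=\cN(q)$. For $\xi\ne0$, let $\theta(\xi)$ be the least angle between $\xi$ and a vector of $K$. Suppose that $|\xi|=1$ and $0<\theta=\theta(\xi)<\pi/2$, and let $\nu\in K$ realize this angle. Then there is a unit vector $e\perp\nu$ with $\xi=\nu\cos\theta+e\sin\theta$, and we put
\[
\xi^\perp=e\cos\theta-\nu\sin\theta .
\]
If $\nu$ is not unique, the conditions below refer to all choices. For $\xi\in K$ we put $\xi^\perp=0$.

Let $\Gamma_r$ be the set of $(t,y,u)$ such that $T-r<t<T$, $|y-q|<r$, $u\in U$, and $y$ is the value at time $t$ of some trajectory of the problem under consideration. It is of course enough to check the following conditions at all points near $(T,q)$.

\medskip
(A1) For every $\gamma\in(0,\pi/2)$ there are $0<\alpha<\beta<\gamma$, $r>0$ and $k\in L^1(0,T)$ such that
\[
\ip{f_y(t,y,u)\xi,\xi^\perp}\le k(t)\qquad\text{for }(t,y,u)\in\Gamma_r,\ |\xi|=1,\ \alpha\le\theta(\xi)\le\beta .
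\]

(A2) There are $\theta_0\in(0,\pi/2)$, $C\ge0$, $r>0$ and $k\in L^1(0,T)$ such that
\[
\ip{f_y(t,y,u)\xi,\xi-C\xi^\perp}\ge-k(t)\qquad\text{for }(t,y,u)\in\Gamma_r,\ |\xi|=1,\ \theta(\xi)\le\theta_0 .
\]

Both inequalities are preserved by integration against a probability measure on $U$. For every $K$, (CE1) implies (A2) with $C=0$ and $k=0$. Condition (A1) is a version, with an integrable error, of the invariant cone conditions of hyperbolic dynamics \cite{KH}. A cone estimate for differences of trajectories of blowup systems appears in \cite[Lemma 3.1]{LW1}.

\begin{Lemma}\label{cone}
Assume {\rm(A1)} and let $\gamma\in(0,\pi/2)$. There is $\delta\in(0,T)$ with the following property. Let $T-\delta<t_0<S<T$, let $y=y^u$ exist on $[0,S]$ with $|y-q|<\delta$ on $[t_0,S]$, and let $\xi$ solve \eqref{forced} with $|\xi(S)|=1$ and $\theta(\xi(S))\le\delta$.
\begin{enumerate}
\item[\rm(i)] If $\zeta=0$, then $\theta(\xi)<\gamma$ on $[t_0,S]$.
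\item[\rm(ii)] If {\rm(A2)} holds and $\|\zeta\|_{L^1}\le\delta$, then $|\xi|>1/2$ and $\theta(\xi)<\gamma$ on $[t_0,S]$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Write $\hat\xi=\xi/|\xi|$ and $\vartheta(t)=\theta(\xi(t))$. On a compact interval where $\xi\ne0$ and $\vartheta<\pi/2$, the function $\vartheta$ is absolutely continuous, and almost everywhere
\begin{equation}\label{polar}
-(\log|\xi|)'=\ip{f_y\hat\xi+\zeta/|\xi|,\hat\xi},\qquad
-\vartheta'=\ip{f_y\hat\xi+\zeta/|\xi|,\hat\xi^\perp}.
\end{equation}
To see the second formula, take a time $t$ at which $\xi$ and $\vartheta$ are differentiable. If $\vartheta(t)=0$, both sides vanish. Otherwise let $\nu\in K$ realize $\vartheta(t)$. The angle between $\xi(s)$ and $\nu$ is at least $\vartheta(s)$, with equality at $s=t$. So the two functions have the same derivative at $t$, namely $\langle\xi',\hat\xi^\perp\rangle/|\xi|$.

We prove (ii). We may assume that $\gamma\le\theta_0$ and that the same $r$ and $k\ge0$ serve in (A1) and (A2). Choose $\delta<\min(r,\alpha,T)$ so that
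\[
\int_{T-\delta}^Tk\,dt+(2+3C)\delta<\min(\beta-\alpha,\log2).
\]
Let $[t_1,S]\subset[t_0,S]$ be the largest interval on which $|\xi|\ge1/2$ and $\vartheta\le\beta$. On it, \eqref{polar} and (A2) give
\[
-(\log|\xi|-C\vartheta)'\ge-k-2(1+C)|\zeta|.
\]
Integrate over $[t,S]$ and use $\vartheta(t)\ge0$ and $\vartheta(S)\le\delta$. We obtain $|\xi(t)|>1/2$ for $t\in[t_1,S]$.

Suppose that $\vartheta(t)=\beta$ for some $t\in[t_1,S]$, and let $t'$ be the first later time at which $\vartheta=\alpha$. Then (A1) applies on $[t,t']$, and $\beta-\alpha\le\int_t^{t'}(k+2|\zeta|)\,ds$. This contradicts the choice of $\delta$. Both inequalities defining $[t_1,S]$ are therefore strict on it, and $t_1=t_0$.

In (i), $\xi$ never vanishes, and the argument for the angle applies by itself.
\end{proof}

\section{Maximum Principle with Transversality in Direction.}

The transversality condition that we prove is
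\begin{equation}\label{tc}
\lim_{t\to T^-}d\Big(-\frac{\psi(t)}{|\psi(t)|},K\Big)=0 .
\end{equation}

\begin{Theorem}\label{main}
Assume {\rm(S1)--(S3)}.
\begin{enumerate}
\item[\rm(i)] Suppose that {\rm(S3$'$)} holds and that an admissible relaxed triple exists. Then Problem $(\sR)$ has an optimal triple $(T,\bar y,\bar u)$ with a multiplier $\psi$, such that $q=\lim_{t\to T^-}\bar y(t)$ exists and \eqref{tc} holds for every closed $K\supset\cN(q)$ satisfying {\rm(A1)} at $(T,q)$.
\item[\rm(ii)] Let $(T,\bar y,\bar u)$ be any optimal triple of Problem {\rm(T)} or Problem $(\sR)$ for which $q=\lim_{t\to T^-}\bar y(t)$ exists. Suppose that {\rm(A1)} and {\rm(A2)} hold at $(T,q)$ for a closed $K\supset\cN(q)$. Then this triple has a multiplier satisfying \eqref{tc}.
\end{enumerate}
\end{Theorem}

The limit in (ii) always exists under (S3$'$). An optimal triple of Problem (T) is not assumed to be optimal among relaxed triples. Step I below is a variant of the approximation in \cite{LWX}. The use of Ekeland's principle at a time shortly before $T$, in Step II, follows \cite{Lin}.

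\begin{proof}
Fix a sequence $S_k\uparrow T$, where in (i) $T$ denotes the infimum of the admissible relaxed times.

\textbf{I.} \emph{Approximate pairs for} (i). By (S3$'$), all relaxed trajectories are bounded and $M$-Lipschitz, with common constants, as long as they exist and $t\le T+1$. Hence $T>0$, and all of them exist on $[0,T)$ and extend continuously to $T$.

Suppose that relaxed controls converge in $\sR_T(U)$ and that their trajectories converge uniformly. The limit solves the limiting equation until it first meets $Q$, and this cannot happen before $T$. So the set of relaxed pairs on $[0,T]$ is compact.

Let $(y_k,u_k)$ minimize $d(y(S_k),Q)$ over this set. It satisfies \eqref{quasi} for the relaxed system, with $S=S_k$ and $\ve=\ve_k=0$. Comparison with a minimizing sequence for Problem ($\sR$) gives $d(y_k(S_k),Q)\le M(T-S_k)$. Along a subsequence, $(y_k,u_k)\to(\bar y,\bar u)$. Then $q=\bar y(T)\in Q$, and $(T,\bar y,\bar u)$ is optimal.

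\textbf{II.} \emph{Approximate pairs for} (ii). It is enough to treat Problem (T). Let $X_k$ be the set of controls on $[0,S_k]$, modulo null sets, whose trajectories exist there and stay within distance $1$ of $\bar y$.

The space $(X_k,\Delta)$ is complete. Indeed, the controls in a Cauchy sequence differ from some control $u$ on sets whose measures tend to zero, and their trajectories converge uniformly to some $x$. Until $x$ first meets $Q$, it is the trajectory of $u$. By the optimality of $T$, it does not meet $Q$ on $[0,S_k]$.

Put $J(u)=d(y^u(S_k),Q)$ and $\ve_k=J(\bar u)^{1/2}$, so that $\ve_k\to0$. The function $J$ is continuous and nonnegative on $X_k$. Ekeland's principle \cite{Ekeland} gives $u_k\in X_k$ with
\[
\Delta(u_k,\bar u)\le\ve_k,\qquad J(v)\ge J(u_k)-\ve_k\Delta(u_k,v)\quad\forall\,v\in X_k .
\]
Once $\ve_k<1$, every control close to $u_k$ belongs to $X_k$. Thus $u_k$ and its trajectory $y_k$ satisfy \eqref{quasi} with $S=S_k$ and $\ve=\ve_k$.

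\textbf{III.} \emph{Passage to the limit.} In both cases $\sup_{[0,S_k]}|y_k-\bar y|\to0$. Let $\xi_k$ and $\zeta_k$ be given by Lemma \ref{approx}. Since $y_k(S_k)\to q$, every cluster point of $\xi_k(S_k)$ lies in $\cN(q)$. Hence $\theta(\xi_k(S_k))\to0$ for every choice of $K$.

Let $K$ be as in the statement. Given $\gamma$, take $\delta$ from Lemma \ref{cone}, and choose $t_\gamma\in(T-\delta,T)$ with $|\bar y-q|<\delta/2$ on $[t_\gamma,T)$. For all large $k$, that lemma gives
\begin{equation}\label{unif}
\theta(\xi_k)<\gamma\quad\text{on }[t_\gamma,S_k],
\end{equation}
and in case (ii) also $|\xi_k(t_\gamma)|>1/2$.

Let $t_*=0$ in case (i), and let $t_*=t_\gamma$ for one fixed $\gamma$ in case (ii). Put $\psi_k=-\xi_k/|\xi_k(t_*)|$. In both cases $\ve_k/|\xi_k(t_*)|\to0$. So $\psi_k$ solves the adjoint equation along $(y_k,u_k)$ up to a term that tends to zero in $L^1$.

Fix $s\in(t_*,T)$. By (S3) and the convergence of the controls, $f(\cdot,y_k,u_k)$ and $f_y(\cdot,y_k,u_k)$ are uniformly bounded on $[0,s]$ for large $k$, and converge weakly in $L^1(0,s)$ to their values along $(\bar y,\bar u)$. By Gronwall's inequality, the Arzel\`a--Ascoli theorem and a diagonal argument, a subsequence of $\psi_k$ converges locally uniformly on $[0,T)$. Its limit $\psi$ solves \eqref{adj}, and $|\psi(t_*)|=1$. In case (i), this construction does not depend on $K$.

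Apply \eqref{amax} to the control that equals a given $v$ on $[0,s]$ and equals $u_k$ afterwards. In the limit,
\[
\int_0^s\ip{\psi,f(t,\bar y,v)-f(t,\bar y,\bar u)}dt\le0 .
\]
Let $v$ take a fixed value from a countable dense subset of $U$ on an arbitrary measurable set, and let $v=\bar u$ elsewhere. This gives \eqref{max}. Finally, \eqref{unif} gives $\theta(-\psi)\le\gamma$ on $[t_\gamma,T)$ for every $\gamma$, which is \eqref{tc}.
\end{proof}

\begin{Corollary}\label{ce1}
Assume {\rm(S1)--(S3)} and {\rm(CE1)}. Then every optimal triple of Problem {\rm(T)} or $(\sR)$ whose trajectory has a terminal limit $q$ has a bounded multiplier. Suppose also that $Q$ is convex and that {\rm(A1)} holds with $K=\cN(q)$. Then the multiplier can be chosen so that all its cluster points at $T$ satisfy \eqref{oldtc}, and so that it has a limit at $T$ if $\cN(q)$ is finite.
\end{Corollary}

\begin{proof}
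For $K=S^{n-1}$, condition (A1) is vacuous and (A2) follows from (CE1). So Theorem \ref{main}(ii) gives a multiplier. By (CE1), the length of any multiplier is nonincreasing near $T$. The other assertions follow from this and from \eqref{tc} with $K=\cN(q)$.
\end{proof}

\begin{Remark}
We do not claim that (A2) is necessary, but it cannot simply be omitted from (ii). Take $n=1$, $Q=(-\infty,0]$, $y_0=1$, $U=[\frac12,\frac32]$ and $f=-3\sqrt y+(1-t)u$. Then (A1) is vacuous, and no trajectory reaches $Q$ before time $1$. Thus $\bar u=1$, with $\bar y=(1-t)^2$, is optimal. For this control, \eqref{max} forces $\psi=0$.
\end{Remark}

\section{Sharpness of the Assumptions.}

In the examples of this section, $n\ge2$, $\nu$ is a unit vector, and
\begin{equation}\label{half}
Q=\{y\in\R^n:\ip{y,\nu}\le0\}.
\end{equation}

\subsection{A construction.}

We let the control displace the state in a direction $w$ that points towards $Q$. Every nonzero displacement is later turned away from $Q$, and the smaller it is, the later this happens. The linearization along the undisplaced trajectory does not detect the turning.

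The data are a number $m\ge1$, a unit vector $w$ with $\ip{w,\nu}<0$, times $0<t_1<t_2<\cdots$ tending to $1$, nonnegative functions $\phi_j\in C_c^\infty(t_j,t_{j+1})$, and Lipschitz maps $G_j:\R^n\to\R^n$ that vanish at $0$ and are smooth elsewhere ($j\ge1$). We require the following property for every $j\ge2$.

\medskip
(H) Let $\lambda(t)\in[0,1]$ be measurable, with $\lambda=1$ on $(t_j,t_{j+1})$. Let $z$ be absolutely continuous, with $z'=\lambda\phi_iG_i(z)$ on $(t_i,t_{i+1})$ for $i=j-1,j,j+1$. If $z(t_{j-1})$ is a positive multiple of $w$, then $\ip{z(t_{j+2}),\nu}>0$.

\medskip
Put $\bar y(t)=(1-t)^m\nu$ for $t\le1$, and $a(t)=m\min(|1-t|,1)^{m-1}$ for $t\ge0$, with $a\equiv1$ if $m=1$.

\begin{Lemma}\label{constr}
Assume {\rm(H)}. There are smooth functions $\phi_0\ge0$ and $\chi_j:[0,\infty)\to[0,1]$, each $\chi_j$ vanishing near $0$, such that the system with target \eqref{half}, $U=[0,1]$, $y_0=\nu$ and
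\[
f(t,y,u)=-a(t)\nu+u\phi_0(t)w+\sum_{j\ge1}\phi_j(t)\chi_j(|z|)G_j(z),\qquad z=y-\bar y(t),
\]
has the following properties. (The sum is zero for $t\ge1$.)
\begin{enumerate}
\item[\rm(i)] $f$ is bounded and continuous, satisfies {\rm(S3)}, and $\ip{f,\nu}\le-a(t)/2$ for $t\ge t_1$.
\item[\rm(ii)] $f_y$ vanishes unless $t\in(t_j,t_{j+1})$ for some $j\ge1$ and $0<|z|\le(1-t)^m$. At such points,
\[
|f_y-\phi_j(t)\chi_j(|z|)(G_j)_z(z)|\le\phi_j(t).
\]
\item[\rm(iii)] Problems {\rm(T)} and $(\sR)$ have optimal time $1$, and $\bar y$ is their only optimal trajectory. Every multiplier of every optimal triple is a constant vector outside the ray $(-\infty,0]\nu$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $\ell_j\ge1$ be a Lipschitz constant of $G_j$, and put $D_j=\exp\big(\sum_{i=1}^j\ell_i\int\phi_i\,dt\big)$. Choose successively $r_0>r_1>\cdots>0$ so small that, for all $j\ge1$,
\begin{gather}
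r_{j-1}D_{j+1}<(1-t_{j+2})^m,\qquad r_{j-1}\ell_j\max\phi_j\le\tfrac12(1-t_{j+1})^m,\label{small}\\
\min\{r_{j-1}/r_j,\ r_{j+1}/r_{j+2}\}\ge D_j^2\exp(2\ell_j).\label{gaps}
\end{gather}
This imposes only finitely many upper bounds on each $r_i$. By \eqref{gaps}, we can choose $\chi_j$ with
\[
\chi_j=1\ \text{on }[r_{j+1}/D_j,\,r_jD_j],\qquad
\operatorname{supp}\chi_j\subset(r_{j+2}D_j,\,r_{j-1}/D_j),\qquad|r\chi_j'(r)|\le1/\ell_j .
\]
Let $\phi_0$ be positive on $[0,t_1)$ and zero afterwards, with $\int\phi_0\,dt=r_2$.

By \eqref{small}, for $t<1$ the sum in $f$ has norm at most $\frac12(1-t)^m$, and it is supported in $|z|\le(1-t)^m$. A compact set of states outside $Q$ therefore meets the supports of only finitely many terms. This gives (i). Since $|\chi_j'(|z|)|\,|G_j(z)|\le1$, we also get (ii).

Take any relaxed control $\sigma$, solve the equation in $\R^n$ for $t<1$, and put $z=y-\bar y$. Then
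\[
z(t_1)=\rho w,\qquad\rho=\int_0^{t_1}\phi_0(t)\int_Uu\,\sigma(t)(du)\,dt\in[0,r_2].
\]
If $\rho=0$, then $y=\bar y$, which reaches $Q$ at time $1$.

If $\rho>0$, choose $j\ge2$ with $r_{j+1}\le\rho\le r_j$. Gronwall's inequality gives $\rho/D_i\le|z|\le\rho D_i$ on $[t_1,t_{i+1}]$. Hence, on $(t_i,t_{i+1})$, the factor $\chi_i(|z|)$ equals $1$ if $i=j$ and equals $0$ if $|i-j|\ge2$. So $z(t_{j-1})=\rho w$, and $z$ is constant after $t_{j+2}$. By (H), $\ip{y,\nu}\ge\ip{z(t_{j+2}),\nu}>0$ on $[t_{j+2},1)$. On $[0,t_{j+2}]$ we have $|z|\le r_jD_{j+1}<(1-t)^m$, so $\ip{y,\nu}>0$ there too. Thus $y$ stays at a positive distance from $Q$ up to time $1$.

The optimal controls are therefore exactly those that vanish a.e.\ on $(0,t_1)$. Since $f_y=0$ along $\bar y$, a multiplier $\psi$ is a nonzero constant. Condition \eqref{max} on $(0,t_1)$ gives $\ip{\psi,w}\le0$, whereas $\ip{-\nu,w}>0$. This proves (iii).
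\end{proof}

\subsection{Conditions on the shape of the Jacobian.}

Let $\cA$ be a set of $n\times n$ matrices. A system with target \eqref{half} is \emph{of class $\cA$} if it satisfies (S1)--(S3) and (S3$'$), has an admissible relaxed triple, and $\sup_{t,y,u}d(f_y(t,y,u),\cA)<\infty$. For a matrix $A$ and a unit vector $e\perp\nu$, put
\[
b=\ip{A\nu,e},\qquad c=\ip{Ae,\nu},\qquad g=\ip{A\nu,\nu}-\ip{Ae,e}.
\]
When $A=f_y$, the number $b$ is a tangential derivative of the normal velocity, $c$ is the normal derivative of a tangential velocity, and $g$ is the excess of the normal expansion rate over the tangential one.

\begin{Theorem}\label{iff}
Let $n\ge2$, and let $\cA$ be nonempty and convex. If $n\ge3$, assume that $O\cA O^\top=\cA$ for every orthogonal $O$ with $O\nu=\nu$. The following are equivalent.
\begin{enumerate}
\item[\rm(a)] Every system of class $\cA$ has an optimal relaxed triple with a multiplier such that $\psi(t)/|\psi(t)|\to-\nu$ as $t\to T^-$.
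\item[\rm(b)] Every system of class $\cA$ has an optimal relaxed triple with a multiplier such that
\[
\liminf_{t\to T^-}\frac{d(\psi(t),(-\infty,0]\nu)}{1+|\psi(t)|}=0 .
\]
\item[\rm(c)] There are $C_1,C_2>0$, and for each $\ve>0$ there is $N_\ve$, such that
\begin{equation}\label{crit}
|b|\le\ve g+N_\ve,\qquad|c|\le C_1g+C_2
\end{equation}
for all $A\in\cA$ and all unit vectors $e\perp\nu$.
\item[\rm(d)] Every system of class $\cA$ satisfies {\rm(A1)} with $K=\{\nu\}$ at every $(T,q)$.
\end{enumerate}
\end{Theorem}

The condition in (b) follows from \eqref{oldtc}. So \eqref{crit} is also necessary for that form of transversality to hold throughout the class.

\begin{proof}
Theorem \ref{main}(i) shows that (d) implies (a), and (a) clearly implies (b).

\textbf{I.} \emph{{\rm(c)} implies {\rm(d)}.} For $\xi=\nu\cos\theta+e\sin\theta$ we have
\[
\ip{A\xi,\xi^\perp}=h(\tan\theta)\cos^2\theta,\qquad h(\eta)=b-g\eta-c\eta^2 .
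\]
Let $0<\eta_1\le1/(4C_1)$, $\eta\in[\eta_1,2\eta_1]$ and $\ve=\eta_1/2$. By \eqref{crit},
\[
h(\eta)\le-(\eta-\ve-C_1\eta^2)g+N_\ve+C_2\eta^2 .
\]
The factor in parentheses lies in $[0,2\eta_1]$, and $g\ge-C_2/C_1$. So $h$ is bounded above on $[\eta_1,2\eta_1]$, uniformly in $A$ and $e$. A bounded perturbation of $A$ changes only the bound. Since $\eta_1$ can be arbitrarily small, (A1) holds with constant functions $k$.

\textbf{II.} \emph{An unbounded direction.} Suppose that (c) fails. We shall show that (b) fails. Fix a unit vector $e\perp\nu$. Then (c) fails already for this $e$. For $n\ge3$ this follows from the invariance. For $n=2$ it holds because replacing $e$ by $-e$ only changes the signs of $b$ and $c$.

Let $\mathcal B=\{A:d(A,\cA)<M\}$, in the operator norm, with $M$ so large that $0\in\mathcal B$. The image $\mathcal C$ of $\mathcal B$ under $A\mapsto(b,g,c)$ is an open convex neighbourhood of $0$ in $\R^3$. Let $\Sigma$ be the compact set of all limits of $x_k/|x_k|$ with $x_k\in\mathcal C$ and $|x_k|\to\infty$. For $x\in\Sigma$ and $L\ge0$, convexity gives $2Lx\in\overline{\mathcal C}$, and hence $Lx\in\mathcal C$.

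Assume that $b=0$ and $g>0$ at every point of $\Sigma$. Then, for a large $C_1$ and every $\ve>0$, the functions $|b|-\ve g$ and $|c|-C_1g$ are negative on $\Sigma$. They are continuous and positively homogeneous, so they are bounded above on $\mathcal C$. This is \eqref{crit}, a contradiction.

After replacing $e$ by $-e$ if necessary, we thus find a point of $\Sigma$, from now on denoted by $(b,g,c)$, of one of two kinds:
\[
\text{Case 1: }\ b>0;\qquad\quad\text{Case 2: }\ b=0,\ \ g\le0,\ \ c\le0,\ \ (g,c)\ne(0,0).
\]
Let $h(\eta)=b-g\eta-c\eta^2$ be its polynomial.

\textbf{III.} \emph{The system.} Take $m=1$, $t_j=1-2^{-j}$, and $0\le\phi_j\le1$ with $\tau_j=\int\phi_j\,dt>0$. For numbers $L_j>0$ fixed below, choose $A_j\in\mathcal B$ with image $L_j(b,g,c)$.

We may assume that $A_j^\top$ preserves the plane $\Pi$ spanned by $\nu$ and $e$. Indeed, let $O$ be the identity on $\Pi$ and minus the identity on $\Pi^\perp$. Then $\frac12(A_j+OA_jO)$ belongs to $\mathcal B$, has the same image, and commutes with $O$.

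For $z=z_1\nu+z_2e$ with $z_2>0$, put $\eta=-z_1/z_2$. A direct computation shows that $z'=A_j^\top z$ implies $\eta'=-L_jh(\eta)$. We let $w$ be the unit vector in the direction of $e-\eta_0\nu$, with $\eta_0>0$ fixed below. In the verification of (H), $z$ stays in $\Pi\setminus\{0\}$, so $z_2$ stays positive as long as $\eta$ is bounded.

\emph{Case 1.} Choose $\eta_0$ so that $b/2\le h\le2b$ on $[-18\eta_0,\eta_0]$. Put $L_j=3\eta_0/(b\tau_j)$ and $G_j(z)=A_j^\top z$. In (H) we have $\eta'=-\lambda\phi_iL_ih(\eta)$. The integral of $\lambda\phi_iL_i$ over the three intervals lies between $3\eta_0/b$ and $9\eta_0/b$. So $\eta$ decreases from $\eta_0$ to a value in $[-17\eta_0,-\eta_0/2]$. Thus $z_1(t_{j+2})>0$.

\emph{Case 2.} Now $h$ is positive and increasing on $(0,\infty)$. Put
\[
\eta_0=1,\qquad L_j=\frac{3}{\tau_jh(\tau_j/3)},\qquad G_j(z)=A_j^\top z+|z|\nu .
\]
Since $b=0$, in (H) we have
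\begin{equation}\label{z1}
z_1'=\lambda\phi_i\big(\ip{A_i\nu,\nu}z_1+|z|\big).
\end{equation}
So each of the inequalities $z_1\ge0$ and $z_1>0$ persists once it holds. While $z_1<0$, we have
\[
\eta'=-\lambda\phi_i\big(L_ih(\eta)+\sqrt{1+\eta^2}\big),
\]
and hence $0<\eta\le1$. On $(t_j,t_{j+1})$, use the time variable $s=\int_{t_j}^t\phi_j\in[0,\tau_j]$. The decrease of $\eta$ has speed at least $3/\tau_j$ while $\eta\ge\tau_j/3$, and at least $1$ while $\eta>0$. Therefore $z_1\ge0$ at $s=2\tau_j/3$. By \eqref{z1}, $z_1>0$ at $t_{j+1}$, and then at $t_{j+2}$.

In both cases (H) holds. We have $\phi_j\chi_jA_j\in\mathcal B$ and $|(G_j)_z-A_j|\le1$. By Lemma \ref{constr}(ii), the resulting system satisfies $d(f_y,\mathcal B)\le2$, so it is of class $\cA$. By Lemma \ref{constr}(iii), it violates (b).
\end{proof}

\begin{Corollary}\label{false}
Let $n\ge2$ and $\kappa>1$. There is a system with target \eqref{half}, affine in $u\in[0,1]$, that satisfies {\rm(S1)--(S3)}, {\rm(S3$'$)} and
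\[
|f_y(t,y,u)\xi|\le\kappa\ip{f_y(t,y,u)\xi,\xi}\qquad\text{for all }t,y,u\text{ and }|\xi|=1,
\]
for which optimal relaxed triples exist but none has a multiplier satisfying \eqref{oldtc}. This system satisfies all hypotheses of {\rm\cite[Theorem 2.6]{LWX}}, including {\rm(CE1)} and {\rm(CE2)}.
\end{Corollary}

\begin{proof}
Let $\cA$ be the set of matrices with $|A\xi|\le\kappa\ip{A\xi,\xi}$ for all unit $\xi$. It is a convex cone, it is invariant under orthogonal conjugation, and $I$ is an interior point. For small $s>0$, it contains $L(I+s\,e\nu^\top)$ for every $L>0$. These matrices have $b=Ls$ and $g=0$, so (c) fails.

Let $f$ be the system constructed in the preceding proof. Since $d(f_y,\cA)$ is bounded, $f_y+\mu I\in\cA$ everywhere for a large constant $\mu$. Define
\[
\tilde f(t,y,u)=\mu y+\exp(\mu t)f(t,\exp(-\mu t)y,u)\qquad(t\le1),
\]
and $\tilde f(t,y,u)=\tilde f(1,y,u)$ for $t>1$. Then $\tilde f_y\in\cA$, and $\tilde f$ has linear growth. Up to time $1$, its trajectories are those of $f$ multiplied by $\exp(\mu t)$. Since $Q$ is a cone, the optimal time and the optimal controls are unchanged, and the multipliers are multiplied by $\exp(-\mu t)$. Their terminal values lie outside $(-\infty,0]\nu$, which is exactly the set of vectors satisfying \eqref{oldtc}.
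\end{proof}

\begin{Remark}
The proof in \cite{LWX} deduces the equicontinuity of the squared lengths of the approximate adjoint states from the one-sided bound (2.35) of that paper. This bound does not exclude a sudden drop in length just before the terminal time, and during such a drop (CE2) allows the direction to turn.
\end{Remark}

\subsection{Conditions on the size of the Jacobian.}

The same construction settles the case where only $|f_y|$ is restricted. Let $m\ge1$, and let $\Lambda:(0,\infty)\to(0,\infty)$ be continuous and nonincreasing. We use the following condition at a point $(T,q)$.

\medskip
(A3) There is $C>0$ such that, for all $(t,y)$ near $(T,q)$ with $y\notin Q$, we have $\sup_u|f_y(t,y,u)|\le\Lambda(d(y,Q))$, and $Q$ can be reached from $(t,y)$ within time $C\,d(y,Q)^{1/m}$.

\begin{Theorem}\label{size}
{\rm(i)} Let $\int_0^1\Lambda(s^m)\,ds<\infty$. Assume {\rm(S1)--(S3)}, with any closed target. Consider an optimal triple of Problem {\rm(T)} or $(\sR)$ whose trajectory tends to $q$, and assume {\rm(A3)} at $(T,q)$. Then it has a multiplier such that $\psi(T)=\lim_{t\to T^-}\psi(t)$ exists and $-\psi(T)\in\cN(q)$.

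{\rm(ii)} Let $\int_0^1\Lambda(s^m)\,ds=\infty$ and $n\ge2$. There is a bounded system with target \eqref{half}, satisfying {\rm(S1)--(S3)}, that has a unique optimal trajectory and satisfies {\rm(A3)} at its endpoint, but has no multiplier satisfying \eqref{oldtc}.
\end{Theorem}

For $\Lambda(d)=d^{-p}$ with $p>0$, the integral is finite exactly when $pm<1$.

\begin{proof}
(i) If $y$ is reachable at time $t<T$ and $(t,y)$ is near $(T,q)$, optimality gives $T\le t+C\,d(y,Q)^{1/m}$. Thus $|f_y|\le k(t)=\Lambda(((T-t)/C)^m)$ on $\Gamma_r$ for small $r$, and $k\in L^1(0,T)$. So (A1) and (A2) hold with $K=\cN(q)$, and every nontrivial solution of \eqref{adj} has a nonzero limit at $T$. Apply Theorem \ref{main}(ii) and normalize.

(ii) The function $\omega(t)=\frac12\Lambda(2(1-t)^m)$ is not integrable near $1$. Choose $t_j\uparrow1$ with $\int_{t_j}^{t_{j+1}}\omega\,dt=3$, and $\phi_j\le\omega$ with $\int\phi_j\,dt=2$. For a unit vector $e\perp\nu$, put $G_j(z)=\ip{z,e}\nu$ and $w=(e-\nu)/\sqrt2$. In (H), $\ip{z,e}$ is a positive constant, and $\ip{z,\nu}/\ip{z,e}$ increases from $-1$ by at least $2$. So Lemma \ref{constr} applies.

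Where $f_y\ne0$, we have $d(y,Q)\le2(1-t)^m$, and hence $|f_y|\le2\omega(t)\le\Lambda(d(y,Q))$. Moreover, $\ip{f,\nu}\le-a/2$ for $t\ge t_1$, and the integral of $a/2$ over any interval of length $s$ in $[0,2]$ is at least $(s/2)^m$. Thus (A3) holds at $(1,0)$ with $C=2$. The conclusion follows from Lemma \ref{constr}(iii).
\end{proof}

\section{Optimal Quenching Time for Two Kinds of Systems.}

Replacing $Q$ by the complement of the component of $\R^n\setminus Q$ containing $y_0$ does not change the problem. We do this in both examples.

\medskip\noindent\textbf{Example 1.} Near a point $q$, let $Q=\{\rho\le0\}$, where $\rho\in C^1$, $\rho(q)=0$, and $\nu=\nabla\rho(q)$ is a unit vector. Let $f$ satisfy (S3), and suppose that for $y$ near $q$
\[
f(t,y,u)=\varphi(\rho(y))\,F(t,y,u)+F^0(t,y,u).
\]
Here $F$, $F_y$, $F^0$ and $F^0_y$ are bounded, and $\ip{F,\nu}\le-c_0<0$. The function $\varphi$ is $C^1$ for $s>0$, with $\varphi'<0$, and $\varphi(s)\to\infty$ and $\varphi(s)/\varphi'(s)\to0$ as $s\to0^+$.

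One may take $\varphi(s)=s^{-p}$ with any $p>0$, or $\log(1/s)$, or $\exp(1/s)$. The class contains the first two problems of \cite{Lin}, and Example 1 of \cite{LWX} when the terminal value of the second coordinate is positive.

\begin{Theorem}
In Example 1, every optimal triple, classical or relaxed, whose trajectory tends to $q$ has a multiplier with $\psi(t)/|\psi(t)|\to-\nu$ and $\psi(t)\to0$ as $t\to T^-$.
\end{Theorem}

\begin{proof}
Take $K=\cN(q)=\{\nu\}$. As $y\to q$, uniformly in $t$ and $u$,
\[
f_y=|\varphi'(\rho)|\big(-\nu F^\top+o(1)\big).
\]
For unit $\xi$ with $\theta=\theta(\xi)$ small, we have $-\ip{F,\xi}\ge c_0/2$, $\ip{\nu,\xi}=\cos\theta$ and $\langle\nu,\xi^\perp\rangle=-\sin\theta$. Hence, near $q$,
\[
\ip{f_y\xi,\xi^\perp}\le|\varphi'(\rho)|\Big(-\frac{c_0}2\sin\theta+o(1)\Big),\qquad
\ip{f_y\xi,\xi}\ge\frac{c_0}4|\varphi'(\rho)| .
\]
These give (A1) and (A2) with $k=0$, and Theorem \ref{main}(ii) gives the first limit. Near $T$ we then have
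\[
(\log|\psi|)'\le-\frac{c_0}4|\varphi'(\rho(\bar y))|,\qquad
\big|(\log\varphi(\rho(\bar y)))'\big|\le C|\varphi'(\rho(\bar y))| .
\]
Since $\varphi(\rho(\bar y))\to\infty$, the second inequality shows that $|\varphi'(\rho(\bar y))|$ is not integrable near $T$. The first then gives $\psi\to0$.
\end{proof}

\noindent\textbf{Example 2.} The third system of \cite{Lin} is
\[
y'=\Big(\frac1{1-y_2},\frac1{1-y_1}\Big)^{\!\top}+B(t)u,\qquad|u|\le\rho_0,
\]
with the nonconvex target $\{y_1=1\}\cup\{y_2=1\}$. Here $B$ is measurable and $|B(t)u|\le M$ for some $M>0$. The two initial coordinates lie on the same side of $1$. In the variables $x_i=|1-y_i|$, the system becomes
\begin{equation}\label{lin}
x_1'=-\frac1{x_2}+v_1,\qquad x_2'=-\frac1{x_1}+v_2,\qquad v=\pm B(t)u,
\end{equation}
with $Q=\{\min(x_1,x_2)\le0\}$. For $0<x_i(0)<\exp(-3/2)/(2M)$, Lin proves that optimal controls exist and leaves the maximum principle open; see the paragraph after Theorem 1.3 in \cite{Lin}.

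\begin{Theorem}
Let $0<x_i(0)<1/(2M)$ for $i=1,2$. Every optimal triple of \eqref{lin} has a multiplier whose two components are negative on $[0,T)$ and tend to zero as $t\to T^-$.
\end{Theorem}

\begin{proof}
\textbf{I.} Along any trajectory, both coordinates decrease, and $P=x_1x_2$ satisfies $-3\le P'\le-1$. Put
\[
R=\frac{\min_ix_i}{\sqrt P}=\Big(\frac{\min_ix_i}{\max_ix_i}\Big)^{1/2}.
\]
From $(\log(x_1/x_2))'=v_1/x_1-v_2/x_2$ we get $|R'|\le M/\sqrt P\le-2M(\sqrt P)'$. Hence
\[
R(t)\ge R(0)-2M\sqrt{P(0)}=R(0)\big(1-2M\max_ix_i(0)\big)>0 .
\]
So there is $\kappa\in(0,1)$ such that
\begin{equation}\label{ratio}
\kappa P\le x_i^2\le P/\kappa\qquad(i=1,2)
\end{equation}
at every reachable point. Along an optimal trajectory, $P\le3(T-t)$. Thus the trajectory tends to $q=0$, and $\int_0^Tdt/P=\infty$.

\textbf{II.} Let $K$ be the set of unit vectors with nonnegative components. It contains $\cN(0)$, which consists of the two coordinate vectors. We have $f_x\xi=(\xi_2/x_1^2,\ \xi_1/x_2^2)^\top$, so $\ip{f_x\xi,\xi}\ge0$ for $\xi\in K$. Put $W=x_1^{-2}+x_2^{-2}$. For $\xi=(\cos\theta,-\sin\theta)^\top$ we have $\xi^\perp=(-\sin\theta,-\cos\theta)^\top$, and
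\[
\ip{f_x\xi,\xi^\perp}=\frac{\sin^2\theta}{x_1^2}-\frac{\cos^2\theta}{x_2^2},\qquad
\ip{f_x\xi,\xi}=-W\sin\theta\cos\theta .
\]
By \eqref{ratio}, there is $\theta_0>0$, depending only on $\kappa$, such that $\langle f_x\xi,\xi^\perp\rangle\le\ip{f_x\xi,\xi}\le0$ for $0<\theta\le\theta_0$. The other side of $K$ is symmetric. So (A1) and (A2) hold with $k=0$ and $C=1$, and Theorem \ref{main}(ii) gives a multiplier $\psi$ satisfying \eqref{tc}.

\textbf{III.} Put $\mu=\psi_1\psi_2/|\psi|^2$. By \eqref{tc}, $\liminf_{t\to T^-}\mu\ge0$. From \eqref{adj} and \eqref{ratio},
\[
(\log|\psi|)'=-\mu W,\qquad
\mu'=-\frac{\psi_2^2/x_1^2+\psi_1^2/x_2^2}{|\psi|^2}+2\mu^2W\le\frac{-\kappa+4\mu^2/\kappa}{P}.
\]
Thus $\mu'\le-3\kappa/(4P)$ whenever $|\mu|\le\kappa/4$. If $\mu\le\kappa/4$ at some time, the divergence of $\int dt/P$ forces $\mu\le-\kappa/4$ near $T$, a contradiction. So $\mu>\kappa/4$ on $[0,T)$. The two components of $\psi$ therefore have the same constant sign, which is negative by \eqref{tc}. Finally, $W\ge2/P$ gives $(\log|\psi|)'\le-\kappa/(2P)$, and $\psi\to0$.
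\end{proof}

\end{document}
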